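\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\allowdisplaybreaks

\begin{document}
\title{The Minimax Redundancy of Finite-State $D$-Semifaithful Codes\\
for Individual Sequences and Unknown Distortion Measures}
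\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lossy compression of individual sequences by an unrestricted
quantizer followed by an information lossless machine with $S$ states. The
machine is fixed before the sequence, the distortion measure and the
distortion level are known. Suppose that there are $J$ reproduction letters
and more than $J$ source letters. We prove that when the empirical
rate-distortion function equals $R\in(0,\log J)$, the minimax redundancy is
\[
\frac{h(R/\log J)+o(1)}{\log_J S}\quad\mbox{bits per symbol},
\]
where $h$ is the binary entropy function, and first the sequence length and
then $S$ tend to infinity. At the worst rate, this is one bit for every
$\log_J S$ symbols. The result holds for the class of additive distortion
measures whose largest value is at most $\log S$ times the distortion level,
and for all additive measures if the quantizer may pass control symbols to
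the machine. The order $1/\log S$ is unavoidable even for the Hamming measure
on three or more letters. With control symbols, the construction extends to
non-additive distortion measures on blocks and to finite-state random coding
ensembles.\\

\noindent
{\bf Index Terms:} rate-distortion theory, universal distortion, individual
sequences, finite-state machines, minimax redundancy.
\end{abstract}

\section{Introduction}

This paper concerns $D$-semifaithful codes, which must meet a distortion
constraint on every source sequence. Mahmood and Wagner \cite{MWa}, \cite{MWb}
and Merhav \cite{M22} showed that such codes can be designed without knowing
the distortion measure. In \cite{M22}, a single codebook, drawn from a mixture
of memoryless distributions, serves all source vectors and all bounded additive
measures, at a rate that exceeds the empirical rate-distortion function by
$O(\log n/n)$. The last section of \cite{M22} proposes a lossy version of the
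individual-sequence setting of Ziv and Lempel \cite{ZL78}: an arbitrary
quantizer chooses the reproduction, and an information lossless machine with
$S$ states compresses it. (Related models appear in \cite{Ziv80} and
\cite{YK96}.) In this setting the sequence is as long as we please, and the
scarce resource is memory. The basic question is then how close to the
rate-distortion function a given number of states can bring us, on all
sequences and for all distortion measures at once.

The setting was developed further in \cite{M23}, \cite{M24} and \cite{M26}.
The converse bounds there compare the rate with a complexity functional of the
sequence, less terms that depend on the number of states. They are not lower
bounds on the excess over the rate-distortion function. The matching schemes
are block codes. A machine that buffers $k$ letters from an alphabet of size
$J$ has about $J^k$ states, so a block redundancy of order $\log k/k$ becomes
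a redundancy of order $\log\log S/\log S$. Sharp results on block redundancy
\cite{ZYW97}, \cite{Fan26} give no converse here, since a finite-state machine
need not be a block code. The theory of trellis source codes \cite{VO74},
\cite{HM05}, \cite{MGL11} exploits exactly this freedom, but for a given
probabilistic source and a given distortion measure. For lossless coding of
individual sequences, the redundancy above the empirical entropy can be made
polynomially small in $S$ (see, e.g., \cite{MF04}).

We answer the question, including the leading constant, whenever the source
alphabet is larger than the reproduction alphabet. At rate
$R\in(0,\log J)$, the minimax redundancy is asymptotic to
$h(R/\log J)/\log_J S$. Here the distortion measure ranges over all additive
measures whose largest value is at most $\log S$ times the distortion level,
or over all additive measures if control symbols are allowed. Consequently, an
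excess rate of at most $\epsilon$ bits on every sequence requires
$J^{(1+o(1))/\epsilon}$ states, and this many suffice. The direct part uses one
machine, which depends only on $J$ and $S$, and its error terms are uniform in
the sequence, the source alphabet and the distortion measure. The converse
applies even to machines that are designed for a known distortion measure.

The machine parses the reproduction into phrases. Each phrase is either sent
in full, or is equal to a guess that is looked up from a hash of the past.
To leading order, the redundancy is the cost of telling the decoder which case
occurred. The converse shows that every good machine must disclose the same
amount of information about the local rate of the sequence. The two arguments
meet for the same reason that the covering and packing numbers of Lipschitz
functions meet in the work of Kolmogorov and Tikhomirov \cite{KT59}.
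We should also say what is not claimed. The machine is obtained by random
selection and is not explicit. The constant is exact for the worst distortion
measure, not for each one. The converse uses sequences whose statistics vary
in time, and it asserts nothing about memoryless sources.

Section \ref{setting} defines the problem. Section \ref{lemmasec} constructs a
random finite-state probability assignment and proves the lemma on which the
direct part rests. Section \ref{main} contains the coding theorem and its
converse. Section \ref{beyond} treats general distortion measures and
ensembles with memory.

\section{Notation and Problem Setting}
\label{setting}

Capital letters denote random variables, and bold letters denote vectors.
Logarithms are to the base 2, lengths are in bits, $h$ is the binary entropy
function, $\calI\{\cdot\}$ is an indicator, and $\hat P_{\bx}$ is the empirical
distribution of $\bx$. We write $\nu=\log S$ throughout.

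The source alphabet $\calX$ has $K$ letters, and the reproduction alphabet
$\calY$ has $J\ge2$ letters. A distortion measure is a function
$d:\calX\times\calY\to[0,\infty)$ with $\min_y d(x,y)=0$ for every $x$. Its
largest value is $d_{\max}$, and $d(\bx,\by)=\sum_t d(x_t,y_t)$. For $D\ge0$,
the rate-distortion function $R_d(D,P)$ is the minimum of $I(X;Y)$ subject to
$X\sim P$ and $\bE d(X,Y)\le D$. It is at most $\log J$, and it is continuous
in $P$ \cite[Chap.\ 7]{CK11}.

A {\em machine} $E$ has an input alphabet $\calV=\calY\times\calC$, where
$\calC$ is a finite control alphabet, a finite state set $\calZ$ with a fixed
initial state, an output function $f:\calZ\times\calV\to\{0,1\}^*$, and a
next-state function $g:\calZ\times\calV\to\calZ$. All machines are assumed
{\em information lossless} \cite{ZL78}: for every $n$ and every starting state,
the output and the final state determine the input of length $n$. A machine
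is {\em plain} if $|\calC|=1$. Plain machines are those of
\cite[Section 5]{M22}. Control symbols let the quantizer pass information that
does not affect the reproduction, and they must be encoded like the rest of the
input.

Let $L_E(\bv)$ be the output length for the input $\bv=(\by,\boldsymbol c)$.
The quantizer is unrestricted, so the code length of $\bx\in\calX^n$ is
\begin{equation}
L_{E,d}(\bx)=\min\{L_E(\by,\boldsymbol c):\ d(\bx,\by)\le nD\}.
\end{equation}
The redundancy of $E$ on sequences of composition $P$ is
\begin{equation}
\rho_E(P,d,D)=\sup\ \limsup_{n\to\infty}\frac{L_{E,d}(x_1,\ldots,x_n)}{n}
-R_d(D,P),
\end{equation}
where the supremum is over all infinite sequences whose empirical distributions
converge to $P$. Our object of study is
\begin{equation}
\label{minimax}
\rho_S(R)=\inf_{E:\,|\calZ|\le S}\ \ \sup_{(P,d,D):\,R_d(D,P)=R}\rho_E(P,d,D).
\end{equation}
We denote by $\rho_S^0(R)$ the same quantity with $E$ plain, and with the
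supremum restricted to $D>0$ and $d_{\max}\le D\log S$. Every fixed pair
$(d,D)$ with $D>0$ meets this restriction once $S$ is large.

Finally, a {\em $q$-state model} on $\calV^M$ (or on $\calY^M$) is a
distribution $W(\bv)=\prod_{t=1}^M W(v_t|\sigma_{t-1})$, where $\sigma_0$ is
fixed, $\sigma_t$ is a function of $(\sigma_{t-1},v_t)$, the state $\sigma_t$
determines $t$, and $\sigma_0,\ldots,\sigma_{M-1}$ take at most $q$ values
altogether.

\section{The Probability of a Successful Random Table}
\label{lemmasec}

Random coding under a distribution $W$ finds a word in a set $B$ at a cost of
about $-\log W(B)$ bits \cite{KZ02}, \cite{M22}. The set that we have in mind
is a distortion ball, but in this section it is arbitrary. We show that almost
the same cost is attained by a model whose number of states is only polynomial
in the block length.

Let $W$ be a $q$-state model on $\calY^M$ whose conditional probabilities are
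all at least $1/(JM)$. Let $\kappa$ be an integer with $2\le\kappa\le M$, and
put
\begin{equation}
N=2^{\kappa+15}JM^4,\qquad
\Theta=\{1/\kappa,2/\kappa,\ldots,(\kappa-1)/\kappa\}.
\end{equation}
The construction has three parts.

\medskip\noindent
1. {\em Phrases.} Round each $-\log W(y_t|\sigma_{t-1})$ down to a multiple of
$1/M$. Parse $\by$ from left to right, ending a phrase as soon as its rounded
values add up to at least $\kappa$, or when $t=M$. Let $w(u)$ be the
conditional $W$-probability of the phrase $u$, given the state at which it
begins. For each such state, $w$ is a probability distribution on the possible
phrases. The rounding errors add up to at most 1, so
\begin{equation}
\label{phrase}
w(u)\ge\frac{2^{-\kappa-1}}{JM}\ \mbox{ for every phrase},\qquad
w(u)\le2^{-\kappa}\ \mbox{ for every phrase but the last}.
\end{equation}

\noindent
2. {\em The table.} A random table consists of the following independent
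entries. For each $j,t\in\{1,\ldots,M\}$ and $y\in\calY$, there is an increment
$\gamma(j,t,y)$, uniform on $\mathbb Z_N$. For each $j$, each state $\sigma$ and
each $z\in\mathbb Z_N$, there is a guess $\hat u(j,\sigma,z)$, drawn under $w$
among the phrases that begin at $\sigma$. A {\em register} starts at 0, and it
is increased by $\gamma(j,t,y_t)$, modulo $N$, when $y_t$ is read as a part of
phrase $j$. The guess for phrase $j$ is $\hat u_j=\hat u(j,\sigma,z)$, where
$\sigma$ and $z$ are the state and the register at the beginning of that
phrase.

\medskip\noindent
3. {\em The new model.} For $\theta\in\Theta$ and a word $\by$ with phrases
$u_1,u_2,\ldots$, let
\begin{equation}
\label{Pi}
\Pi_\theta(\by)=\prod_j\Big[\theta\,w(u_j)+(1-\theta)\,\calI\{u_j=\hat u_j\}\Big].
\end{equation}

Define also the affine function
\begin{equation}
\Phi_\theta(\beta)=\beta+\frac1\kappa\left[\beta\log\frac1\theta
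+(M\log J-\beta)\log\frac1{1-\theta}\right].
\end{equation}
Its slope lies in $[0,2]$. Given $p\in[0,1]$, choose $\theta\in\Theta$ with
$|\theta-p|\le1/\kappa$. The divergence between the Bernoulli distributions
with parameters $p$ and $\theta$ is at most
$(p-\theta)^2\log e/[\theta(1-\theta)]\le3/\kappa$. Hence, for this $\theta$,
\begin{equation}
\label{Phi}
\Phi_\theta(pM\log J)\le pM\log J+\frac{M\log J}{\kappa}
\left[h(p)+\frac3\kappa\right].
\end{equation}

\begin{lemma}
\label{key}
For every table and every $\theta\in\Theta$, $\Pi_\theta$ is a model with at
most $2M^3qN$ states. Let $B\subseteq\calY^M$ be a non-empty set all of whose
members satisfy $W(\by)\ge J^{-M}M^{-J}$. With probability at least $1/2$ over
the table, there exists $\by\in B$ such that, for all $\theta\in\Theta$,
\begin{equation}
-\log\Pi_\theta(\by)\le\Phi_\theta(-\log W(B))+(J+4)\log N.
\end{equation}
\end{lemma}

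\noindent
{\em Discussion.}

\noindent
1. To see why this should hold, let $W$ be uniform, and think of a search that
keeps a list of prefixes of members of $B$. Paying $\kappa$ bits for the next
phrase multiplies the length of the list by the number of continuations that
$B$ permits. Insisting on the guess costs nothing, and multiplies the length by
that number times $2^{-\kappa}$. One of the two choices always keeps the length
roughly between 1 and $2^\kappa$, and the register is just large enough to tell
that many prefixes apart. This is the rule by which a Lipschitz function is
tracked by a zigzag in \cite{KT59}.

\noindent
2. The ingredients have separate origins. The parsing is essentially
Tunstall's \cite{T67}. Guessing from a hash of the past is an old device in
text compression \cite{RT87}. The proof keeps heavy candidates and reweights a
random sample of the light ones, as is done in particle filtering \cite{FC03}.

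\medskip\noindent
{\em Proof of Lemma \ref{key}.}
We first count the states. While the current phrase agrees with its guess, we
store $j$, $t$, and the values of $\sigma$ and $z$ at the beginning of the
phrase. These determine the guess, hence the part of the phrase read so far,
and hence the conditional distribution of the next letter. After the first
disagreement, that distribution is $W(\cdot|\sigma)$, and we store only $j$,
the current $\sigma$ and $z$, and the sum of the rounded values, which has at
most $M\kappa\le M^2$ possibilities. The two cases need at most $M^2qN$ and
$M^3qN$ states, respectively. In particular, the machine never stores a phrase
alongside the register.

Now let $\mu=W(\cdot|B)$ and $\tau=2^{-\kappa-8}/(JM^2)$, so that
$N=128M^2/\tau$. A {\em node} is a prefix $v$ that consists of whole phrases
and has $\mu(v)>0$. It is {\em finished} if its length is $M$. We construct
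sets of nodes $\calA_0,\ldots,\calA_M$ with positive weights $\omega(v)$, such
that the unfinished nodes of $\calA_j$ have $j$ phrases and distinct registers.
The set $\calA_0$ consists of the empty prefix, with weight 1.

Given $\calA_{j-1}$, form $\calA'_j$ as follows. Finished nodes are copied with
their weights. For each unfinished $v$ and each phrase $u$ with $\mu(u|v)>0$,
let $a=\omega(v)\mu(u|v)$.
\begin{itemize}
\item If $a\ge\tau$, include $vu$ with weight $a$, and call $u$ a {\em literal}.
\item If $a<\tau$ and $u$ is the guess that follows $v$, include $vu$ with
weight $a/w(u)$, and call $u$ a {\em hit}.
\end{itemize}
Then obtain $\calA_j$ by deleting every unfinished node of $\calA'_j$ whose
register equals that of another unfinished node of $\calA'_j$. Let $\Omega'_j$
and $\Omega_j$ be the total weights of $\calA'_j$ and $\calA_j$. Let $\calE_j$
be the event that $\Omega'_i\le2$ for all $1\le i\le j$.

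The set $\calA_{j-1}$ and its weights depend only on entries whose phrase index
is below $j$. Given these entries, the guesses that follow its unfinished nodes
are independent, because the registers are distinct. A phrase $u$ is guessed
with probability $w(u)$. Therefore $\Omega'_j$ has conditional mean
$\Omega_{j-1}$, and by (\ref{phrase}), its conditional variance is at most
\[
\sum_v\sum_{u:\,a<\tau}\frac{a^2}{w(u)}
\le\tau\,2^{\kappa+1}JM\,\Omega_{j-1}=\frac{\Omega_{j-1}}{128M}.
\]
Thus $\Xi_j=\sum_{i\le j}\calI\{\calE_{i-1}\}(\Omega'_i-\Omega_{i-1})$ is a
martingale with $\bE\Xi_M^2\le1/64$. By Kolmogorov's inequality,
\begin{equation}
\label{mart}
\Pr\{\max_j|\Xi_j|>1/4\}\le1/4.
\end{equation}

Each node of $\calA_{j-1}$ yields at most one hit or copy, and there are at most
$\Omega_{j-1}/\tau$ literals at stage $j$. On $\calE_{j-1}$, we therefore have
$|\calA'_j|\le1+2M/\tau\le3M/\tau$. The increments $\gamma(j,\cdot,\cdot)$ are
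independent of $\calA'_j$ and its weights. Consider two distinct unfinished
nodes $vu$ and $v'u'$ of $\calA'_j$. If $u$ and $u'$ use different sets of
pairs $(t,y_t)$, the difference of the two registers is uniform. Otherwise
$v\ne v'$, and the registers remain different. Hence, on $\calE_j$, each node is
deleted with conditional probability at most $3M/(\tau N)$. The quantity
$\Upsilon=\sum_j\calI\{\calE_j\}(\Omega'_j-\Omega_j)$ thus has mean at most
$6M^2/(\tau N)=6/128$, and
\begin{equation}
\label{coll}
\Pr\{\Upsilon>1/4\}\le1/4.
\end{equation}

With probability at least $1/2$, neither of the events in (\ref{mart}) and
(\ref{coll}) occurs. In that case $\calE_{j-1}$ implies
$\Omega'_j\le1+\Xi_j\le5/4$, so all the $\calE_j$ hold, and
$\Omega_M=1+\Xi_M-\Upsilon\ge1/2$. All nodes of $\calA_M$ are finished, so they
belong to $B$. One of them, $\by$, has weight at least $\tau/(6M)\ge1/N$. By
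construction,
\[
\omega(\by)=\frac{\mu(\by)}{\prod_{\rm hits}w(u_j)}
=\frac{\prod_{\rm literals}w(u_j)}{W(B)}.
\]
Consequently, $\beta_0=-\sum_{\rm literals}\log w(u_j)$ satisfies
$\beta_0\le-\log W(B)+\log N$.

By (\ref{phrase}) and the assumption on $B$, the word $\by$ has at most
$\beta_0/\kappa+1$ literals and at most $(M\log J+J\log M-\beta_0)/\kappa+1$
hits. In (\ref{Pi}), a literal contributes a factor of at least
$\theta w(u_j)$, and a hit contributes at least $1-\theta$. Since
$\log(1/\theta)$ and $\log(1/(1-\theta))$ are at most $\log\kappa$,
\[
-\log\Pi_\theta(\by)\le\Phi_\theta(\beta_0)+J\log M+2\log\kappa.
\]
The lemma follows because the slope of $\Phi_\theta$ lies in $[0,2]$.
\hfill$\Box$

\section{Main Result}
\label{main}

To turn a model into a machine, we need arithmetic coding \cite{WNC87} in a
form that bounds both the number of states and the worst-case length. We
include the short argument.

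\begin{lemma}
\label{arith}
There is an absolute constant $c_0$ with the following property. For every
$q$-state model $\Pi$ on $\calV^M$, $M\ge2$, there is a machine with at most
$q(|\calV|M)^{c_0}$ states that encodes consecutive $M$-blocks separately, and
spends at most $-\log\Pi(\bv)+5$ bits on a block $\bv$. It spends
$O(M\log(|\calV|M))$ bits on any block, complete or not.
\end{lemma}

\noindent
{\em Proof.}
Replace each conditional probability $\pi$ by
$\pi'=(1-1/M)\pi+1/(|\calV|M)$. This reduces the probability of a block by a
factor of at most 4. Let $F$ be the least power of two with $F\ge2|\calV|M^2$.
Starting from $[0,1)$, maintain an interval $[a2^{-e},(a+b)2^{-e})$ with
integers $a,b,e$ and $F\le b<2F$. The possible next symbols receive consecutive
subintervals of widths $\lfloor b\pi'\rfloor2^{-e}$. After passing to a
subinterval, double $a$ and $b$ and increment $e$ until $b\ge F$. Since
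$b\pi'\ge2M$, rounding reduces the final width by a factor of at most 2. That
width is thus at least $\max\{\Pi(\bv)/8,(|\calV|M)^{-M}/2\}$. The codeword is
the binary name of a longest dyadic interval inside the final interval, which
gives the two length bounds.

After each symbol, emit the additional bits that name the smallest dyadic
interval containing the current interval. Relative to it, the current interval
is $[a'2^{-e'},(a'+b)2^{-e'})$ and has $1/2$ in its interior. It is therefore
specified by $b<2F$, by the integer $2^{e'-1}-a'\in(0,b)$, and by
$e'=O(M\log(|\calV|M))$. These three numbers and the state of the model form
the state of the machine. Two different inputs from the same state have disjoint
intervals in the first block where they differ. If that block is complete, the
outputs differ. If it is not, the output and the final state specify the
interval. Hence the machine is information lossless. \hfill$\Box$

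\medskip
The direct part is the following.

\begin{theorem}
\label{direct}
For every $J\ge2$ there is a constant $C$ such that, for all sufficiently large
$S$, some machine $E$ with at most $S$ states has the following property. For
every finite source alphabet, every $d$, every $D\ge0$, every $n$ and every
$\bx\in\calX^n$, with $R=R_d(D,\hat P_{\bx})$,
\begin{equation}
\label{directeq}
\frac{L_{E,d}(\bx)}{n}\le R+\frac{h(R/\log J)}{\log_J S}
+C\left(\frac{\log\log S}{\log^2S}+\frac{\log^4S}{n}\right).
\end{equation}
There is also a plain machine with at most $S$ states that satisfies
(\ref{directeq}) whenever $D>0$ and $d_{\max}\le D\log S$.
\end{theorem}

The converse applies to two compositions that have a common optimal
reproduction distribution but different rates. Fix $d$, a slope $\lambda>0$
and a distribution $Q$ on $\calY$, and define
\begin{equation}
c(x)=\sum_yQ(y)2^{-\lambda d(x,y)},\qquad
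\imath(x,y)=-\lambda d(x,y)-\log c(x).
\end{equation}
Let $P_0$ and $P_1$ be distributions on $\calX$ such that, for $a=0,1$:
\begin{itemize}
\item[(i)] $\sum_xP_a(x)2^{\imath(x,y)}\le1$ for every $y\in\calY$;
\item[(ii)] all channels that minimize $I(X;Y)+\lambda\bE d(X,Y)$ for
$X\sim P_a$ have the same mutual information, denoted $r_a$.
\end{itemize}
Condition (i) is the Kuhn--Tucker condition for the optimality of $Q$. It
implies that every joint distribution with $X\sim P_a$ satisfies
\begin{equation}
\label{KT}
I(X;Y)\ge\bE\imath(X,Y)=-\lambda\bE d(X,Y)-\sum_xP_a(x)\log c(x).
\end{equation}
It also implies that the channel $Q(y)2^{\imath(x,y)}$ has output distribution
$Q$ and attains equality. For $p\in(0,1)$, let $P=(1-p)P_0+pP_1$, and let $D$ be
the distortion of this channel under $P$. Since $P$ also satisfies (i),
\begin{equation}
\label{RP}
R_d(D,P)=(1-p)r_0+pr_1=-\lambda D-\sum_xP(x)\log c(x).
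\end{equation}

\begin{theorem}
\label{converse}
Assume (i), (ii) and $r_1>r_0$, and let $p$, $P$ and $D$ be as above. Every
machine $E$ with at most $S$ states satisfies
\begin{equation}
\rho_E(P,d,D)\ge\frac{(r_1-r_0)h(p)-o(1)}{\log S},
\end{equation}
where $o(1)$ tends to zero as $S\to\infty$, uniformly over the machines and
their control alphabets.
\end{theorem}

Together, the two theorems determine the minimax redundancy.

\begin{corollary}
\label{cor}
If $K>J$ and $0<R<\log J$, then
\begin{equation}
\lim_{S\to\infty}\rho_S(R)\log_JS=\lim_{S\to\infty}\rho^0_S(R)\log_JS
=h\left(\frac{R}{\log J}\right).
\end{equation}
If the constraint $R_d(D,P)=R$ is dropped from (\ref{minimax}), both limits
equal 1.
\end{corollary}

\noindent
{\em Proof.}
The upper bounds follow from Theorem \ref{direct} and the continuity of
$R_d(D,\cdot)$. For the lower bounds, use the source letters $\calY\cup\{*\}$,
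with the Hamming measure on $\calY$ and $d(*,y)=0$ for all $y$. (Such ``don't
care'' symbols appear in \cite{MWZ08}. Any further source letters receive
probability zero and zero distortion.) Let $Q$ and $P_1$ be uniform on $\calY$,
and let $P_0(*)=1$. Condition (i) holds by symmetry. Condition (ii) holds with
$r_0=0$ and $r_1=\log J-h(\delta)-\delta\log(J-1)$, where
$\delta/(1-\delta)=(J-1)2^{-\lambda}$, because the rate-distortion function of
$P_1$ is strictly convex where it is positive. Take $\lambda$ so large that
$r_1>R$, and let $p=R/r_1$. Then $R_d(D,P)=R$ and $D=p\delta>0$, so
$d_{\max}\le D\log S$ for large $S$. Theorem \ref{converse} gives the lower
bound $r_1h(R/r_1)/\log J$ on both lower limits. Now let $\lambda\to\infty$, so
that $r_1\to\log J$. The last assertion follows from $h\le1=h(1/2)$.
\hfill$\Box$

\medskip\noindent
{\em Discussion.}

\noindent
1. Theorem \ref{direct} removes the factor $\log\log S$ from the bound that
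block codes provide, and its leading constant cannot be improved. The extremal
measure in Corollary \ref{cor} may be revealed to the designer of the machine
without affecting the lower bound.

\noindent
2. The order $1/\log S$ is not peculiar to ``don't care'' symbols. Let $d$ be
the Hamming measure with $K=J\ge3$, and let $Q$ be uniform on the first $J-1$
letters. Let $P_a$ give probability $\alpha_a$ to the last letter and be uniform
on the others. The sum in (i) equals 1 for $y<J$. For $y=J$ it equals
$(1-\alpha_a)2^{-\lambda}/c(1)+\alpha_a2^\lambda$, which is less than 1 for
small $\alpha_a$. The matrix $\{2^{-\lambda d(x,y)}\}$ is non-singular, so for
$\alpha_a>0$ the optimal $Q$, and with it the optimal channel, is unique.
Finally, $r_a$ is a fixed positive multiple of $1-\alpha_a$. Taking small
$\alpha_0>\alpha_1>0$, we obtain a pair $(P,D)$ for which the least redundancy
is of exact order $1/\log S$. We do not determine the minimax constant for
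$K\le J$.

\noindent
3. Given the machine, the quantizer does not have to search a distortion ball.
For each time, state and output length so far, it suffices to retain one input
of least distortion. This dynamic program computes $L_{E,d}(\bx)$, and an input
that attains it, with a number of operations polynomial in $n$ and $S$.

\medskip\noindent
{\em Proof of Theorem \ref{direct}.}
All implied constants depend only on $J$. Let $M=\lceil\nu^3\rceil$, and let
$W$ be the ensemble of \cite{M22}, that is, the uniform mixture of the
memoryless distributions on $\calY^M$. After $t$ letters, of which $n_y$ are
equal to $y$, it gives $y$ the probability $(n_y+1)/(t+J)\ge1/(JM)$. It is thus a
model with $q\le(M+1)^J$ states. It assigns equal probabilities to the type
classes and is uniform within each, so for large $M$,
\begin{equation}
\label{dom}
W(\by)\ge M^{-J}\prod_tQ(y_t)\qquad\mbox{for all $\by$ and $Q$}.
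\end{equation}
In particular, every non-empty set meets the assumption of Lemma \ref{key}.

Let $\calB$ be the family of all non-empty sets
$\{\by\in\calY^M:\sum_tc_t(y_t)\le\Delta\}$, where $c_1,\ldots,c_M$ are real
functions and $\Delta$ is real. It contains every ball of every additive
measure, on every source alphabet. Its VC dimension is at most $JM+1$, so
Sauer's lemma gives $\log|\calB|\le(JM+1)\log(J^M+1)=O(M^2)$. (VC dimension was
brought to this subject in \cite{MWa}.) Draw $\lfloor\log|\calB|\rfloor+1$
independent tables. By Lemma \ref{key} and the union bound, with positive
probability every $B\in\calB$ is served by at least one of them. Fix such a
collection. This is Ahlswede's elimination argument \cite{A78}.

A {\em mode} is a pair consisting of one of these tables and a value
$\theta\in\Theta$. The input is divided into {\em frames}, each containing a
block of $M$ letters, which is modeled by the $\Pi_\theta$ of the mode of that
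frame. With control symbols, the frame is just the block. Its first control
symbol names the mode and is modeled as uniform, and the others take a default
value with probability one. In the plain case, the block is preceded by a header
of $b=O(\log M)$ letters, modeled as uniform, which names the mode. Applying
Lemma \ref{arith} to frames yields a machine with at most $2^\kappa M^{C_1}$
states, where $C_1$ depends only on $J$. We take
$\kappa=\lfloor\nu-C_1\log M\rfloor$. Then for every $B\in\calB$ and
$\theta\in\Theta$, there is a frame whose block lies in $B$ and whose code
length is at most
\begin{equation}
\label{frame}
\Phi_\theta(-\log W(B))+O(\nu).
\end{equation}

Now let $\bx$, $d$ and $D$ be given. Put $\eta=0$ in the controlled case. In
the plain case, put $\eta=bd_{\max}/(MD)=O(\log\nu/\nu^2)$, so that the headers
incur a total distortion of at most $n\eta D$. Mix an optimal test channel for
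$\hat P_{\bx}$ with a zero-distortion channel, giving weight $\eta$ to the
latter. The resulting channel $\phi$ has distortion at most $(1-\eta)D$ and,
by convexity, mutual information at most $R+\eta\log J$. Let $Q$ be its output
distribution.

For each complete frame $k$, let $\bx_k$ be the part of $\bx$ that faces its
block, and define
\[
\beta_k(\Delta)=-\log W\{\by:d(\bx_k,\by)\le\Delta\}.
\]
Let $\mu_k$ be the distribution of the output $\bY_k$ of $\phi$ when the input
is $\bx_k$, and let $\Delta_k=d(\bx_k,\bY_k)$. If $F_1<F_2<\cdots$ are the
$W$-probabilities of the distinct non-empty balls around $\bx_k$, and $F_0=0$,
then
\[
\sum_{\by}W(\by)2^{\beta_k(d(\bx_k,\by))}=\sum_i\frac{F_i-F_{i-1}}{F_i}
\le1+\ln\frac1{F_1}=O(M).
\]
Jensen's inequality therefore gives
$\bE\beta_k(\Delta_k)\le D(\mu_k\|W)+O(\log M)$. By (\ref{dom}),
$D(\mu_k\|W)$ is at most $J\log M$ plus the sum of $D(\phi(\cdot|x_t)\|Q)$ over
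the block. Summing over the frames, of which there are at most $n/M$, we get
\begin{equation}
\sum_k\bE\Delta_k\le n(1-\eta)D,\qquad
\sum_k\bE\beta_k(\Delta_k)\le nR+O\left(n\eta+\frac{n\log M}{M}\right).
\end{equation}
Choose $\theta$ as in (\ref{Phi}) for $p=R/\log J$. Since $\Phi_\theta$ is
affine, with slope in $[0,2]$ and $\Phi_\theta(0)\ge0$,
\begin{equation}
\label{avg}
\sum_k\bE\Phi_\theta(\beta_k(\Delta_k))\le
nR+\frac{n\log J}{\kappa}\left[h(p)+\frac3\kappa\right]
+O\left(n\eta+\frac{n\log M}{M}\right).
\end{equation}

It remains to make the radii deterministic. Minimize the left side of
(\ref{avg}) over the distributions of the $\Delta_k$, each on its finite set of
possible radii, subject to $\sum_k\bE\Delta_k\le n(1-\eta)D$. This linear
program has one constraint per frame and one more, so it has an optimal basic
solution in which at most one frame is randomized. Give that frame radius zero,
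at an additional cost of $O(M)$. Encode every complete frame according to
(\ref{frame}), and reproduce the incomplete last frame with zero distortion, at
a cost of $O(M\log M)$. The total distortion is at most $nD$. The total length
exceeds the right side of (\ref{avg}) by $O(n\nu/M+M\log M)$. Since
$1/\kappa=1/\nu+O(\log\nu/\nu^2)$, this proves (\ref{directeq}). \hfill$\Box$

\medskip\noindent
{\em Proof of Theorem \ref{converse}.}
Put $G=r_1-r_0$ and $\rho=\rho_E(P,d,D)$. We may assume that $\rho\le G/\nu$.
Fix $\eta\in(0,1/4)$ and a positive integer $k$. Below, $o(1)$ refers to
$S\to\infty$ with these fixed, and it never depends on $E$.

\smallskip\noindent
{\em Step 1: a Kraft inequality at every state.}
Let $\mathsf K$ be the matrix with entries
$\mathsf K_{zz'}=\sum_{v:\,g(z,v)=z'}2^{-|f(z,v)|}$. For an information lossless
machine, its spectral radius is at most 1 \cite[Theorem 1]{M26}. With
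$\varrho=2^{1/\nu^2}$, the vector
$\psi=\sum_{i\ge0}\varrho^{-i}\mathsf K^i\boldsymbol1$ is thus finite and
positive, and $\mathsf K\psi\le\varrho\psi$. Define
\[
\ell(z,v)=|f(z,v)|+\nu^{-2}+\log\psi(z)-\log\psi(g(z,v)).
\]
Then $\sum_v2^{-\ell(z,v)}\le1$ for every $z$. The sum $\ell(\bv)$ of these
lengths along an input of length $n$ differs from $L_E(\bv)+n\nu^{-2}$ by an
amount that is bounded in $n$.

\smallskip\noindent
{\em Step 2: a random sequence.}
Divide time into segments of length $m=\lceil(1+3\eta)\nu/G\rceil$. Let
$A_1,A_2,\ldots$ be independent Bernoulli($p$) variables, and given them, draw
the letters of segment $i$ independently under $P_{A_i}$. The empirical
distribution converges to $P$ almost surely. Let $n=Tm$, where $T$ is a multiple
of $k$. Write $\bX$ for the first $n$ letters and $\bA=(A_1,\ldots,A_T)$. Let
$\bV$, a function of $\bX$, be an input that attains $L_{E,d}(\bX)$, and let
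$\bY$ be its reproduction. Since $L_{E,d}(\bX)/n$ is bounded, Fatou's lemma
gives $\limsup_n\bE L_{E,d}(\bX)/n\le R_d(D,P)+\rho$.

Let $\ell_i$ and $\imath_i$ be the sums over segment $i$ of the modified lengths
and of $\imath(X_t,Y_t)$, respectively. Put $e_i=\ell_i-\imath_i$ and
$\epsilon=\frac1T\sum_i\bE e_i$. The distortion constraint and (\ref{RP}) imply
that $\sum_i\bE\imath_i\ge nR_d(D,P)$. Hence, for large $S$, and for $T$
sufficiently large depending on $E$,
\begin{equation}
\label{eps}
\epsilon\le m(\rho+2\nu^{-2})\le2.
\end{equation}
Fix such a $T$, with $T\ge\nu+1$.

Define $\Gamma(\bx|\by,\boldsymbol a)=\Pr(\bx|\boldsymbol a)
\prod_t2^{\imath(x_t,y_t)}$. By (i), this is a product of sub-probability
measures in $\bx$. Since $\bV$ is a function of $\bX$, we have
$\Pr(\bX|\bA)=\Pr(\bV|\bA)\Pr(\bX|\bV,\bA)$, and so
\begin{equation}
\label{split}
T\epsilon=\bE\log\frac{\Pr(\bV|\bA)}{2^{-\ell(\bV)}}+\mathcal D
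\ge I(\bA;\bV)+\mathcal D,\qquad
\mathcal D=\bE\log\frac{\Pr(\bX|\bV,\bA)}{\Gamma(\bX|\bY,\bA)}\ge0,
\end{equation}
where we used $\sum_{\bv}2^{-\ell(\bv)}\le1$. In particular, $\mathcal D\le2T$.
We will show that $\bV$ reveals nearly all of $\bA$.

\smallskip\noindent
{\em Step 3: the sums of the $e_i$ stay in a strip.}
For $i<j$, the variable $2^{-(e_{i+1}+\cdots+e_j)}$ is one term of the sum of
$2^{-\ell}\prod_t2^{\imath(X_t,y_t)}$ over all starting states and all inputs on
segments $i+1,\ldots,j$. For a fixed input, the product has mean at most 1, by
(i). Step 1 then gives
\begin{equation}
\bE\,2^{-(e_{i+1}+\cdots+e_j)}\le S.
\end{equation}
This is the only use of the bound on the number of states. Let
$s_j=\sum_{i\le j}(e_i+1)$, with $s_0=0$, and let $s^*_j=\max_{0\le i\le j}s_i$.
Then $\bE2^{s^*_j-s_j}\le\sum_{i\le j}S2^{-(j-i)}\le2S$. By the inequalities of
Markov and Jensen,
\begin{equation}
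\label{strip}
\Pr\{s_j^*-s_j>(1+\eta)\nu\}\le2S^{-\eta},\qquad
\bE s^*_T\le T(\epsilon+1)+\nu+1\le4T.
\end{equation}

\smallskip\noindent
{\em Step 4: most segments carry the expected information.}
Call segment $i$ {\em deviant} if $|\imath_i-mr_{A_i}|>\eta\nu/(4k)$. For a joint
distribution $\pi$ on $\calX\times\calY$, let
\[
\Lambda_a(\pi)=\sum_{x,y}\pi(x,y)\log\frac{\pi(x|y)}{P_a(x)2^{\imath(x,y)}}.
\]
This function is lower semicontinuous. If $\pi$ has marginal $P_a$ and
$\Lambda_a(\pi)\le0$, then it attains equality in (\ref{KT}), and (ii) shows that
its mean of $\imath$ is $r_a$. By compactness, there is $\xi>0$, independent of
$S$, such that this mean is within $\eta G/(8k)$ of $r_a$ whenever
$\|\pi_X-P_a\|_1\le\xi$ and $\Lambda_a(\pi)\le\xi$.

For large $S$ we have $m\le2\nu/G$. The joint type $\pi$ of a deviant segment
must therefore satisfy $\|\pi_X-P_{A_i}\|_1>\xi$ or $\Lambda_{A_i}(\pi)>\xi$.
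The first event has probability $o(1)$, by the law of large numbers. Let $Z$
count the segments in which the second event occurs. By the method of types, the
factor of $\Gamma$ that belongs to one segment gives that event a mass of at most
$(m+1)^{JK}2^{-m\xi}$. Thus $\sum_{\bx}\Gamma(\bx|\by,\boldsymbol a)
2^{m\xi Z/2}\le2^T$ for large $S$. By Jensen's inequality,
$(m\xi/2)\bE Z\le\mathcal D+T\le3T$. The expected number of deviant segments is
therefore $T\cdot o(1)$.

\smallskip\noindent
{\em Step 5: recovering $\bA$ from the lengths.}
Group the segments into $T/k$ consecutive windows. The window of segments
$b+1,\ldots,b+k$ is {\em good} if it has no deviant segment,
\[
s^*_j-s_j\le(1+\eta)\nu\quad\mbox{for }b\le j\le b+k,\qquad\mbox{and}\qquad
s^*_{b+k}-s^*_b\le\eta\nu/2.
\]
As $s_j^*$ is non-decreasing, (\ref{strip}) shows that the last condition fails
in at most $8T/(\eta\nu)$ windows on average. By (\ref{strip}) and Step 4, the
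expected number of bad windows is $T\cdot o(1)$.

In a good window, $s_b,\ldots,s_{b+k}$ lie in an interval of length
$(1+3\eta/2)\nu$. The numbers
\[
\hat s_j=\sum_{b<i\le j}(\ell_i-mr_{A_i}),\qquad b\le j\le b+k,
\]
differ from $s_j-s_b$ by at most $\eta\nu/4+k$. They therefore lie in an interval
of length $(1+2\eta)\nu+2k$, which is less than $mG$ for large $S$. Let $j^*$
be the first index at which $\hat s_j$ is smallest. Each difference
$\hat s_j-\hat s_{j^*}$ belongs to $[0,mG)$. Its value modulo $mG$ is determined
by $\bV$ and $j^*$, because $mr_{A_i}=mr_0+mGA_i$. Hence $\bV$ and $j^*$
determine these differences, and with them $A_{b+1},\ldots,A_{b+k}$. There are
$k+1$ possibilities for $j^*$, so
\[
H(A_{b+1},\ldots,A_{b+k}|\bV)\le1+\log(k+1)+k\Pr\{\mbox{the window is bad}\}.
\]
Summing over the windows and using (\ref{eps}) and (\ref{split}), we obtain
\[
m(\rho+2\nu^{-2})\ge\frac{I(\bA;\bV)}{T}\ge h(p)-\frac{1+\log(k+1)}{k}-o(1).
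\]
Let $S\to\infty$, and then $k\to\infty$ and $\eta\to0$. \hfill$\Box$

\section{Beyond Additive Distortion Measures and Memoryless Ensembles}
\label{beyond}

Additivity played no role in Lemma \ref{key}. Neither did the particular
mixture $W$. The same construction therefore turns any finite-state random
coding ensemble into a small machine, for any family of distortion balls that is
not too large.

\begin{theorem}
\label{general}
For every $J\ge2$ there is a constant $C$ with the following property. Let $W$
be any $q$-state model on $\calY^M$, let $\calB$ be a non-empty family of
non-empty subsets of $\calY^M$, and let $\kappa$ be an integer with
$2\le\kappa\le M$. There is a machine, with control symbols and at most
\begin{equation}
S=2^\kappa\big[qM(1+\log|\calB|)\big]^C
\end{equation}
states, such that every $B\in\calB$ contains the reproduction part of an input
$\bv$ with
\begin{equation}
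L_E(\bv)\le\beta+\frac{M\log J}{\kappa}
\left[h\left(\frac{\beta}{M\log J}\right)+\frac3\kappa\right]+C\log S,
\end{equation}
where $\beta=\min\{-\log W(B),\,M\log J\}$.
\end{theorem}

\noindent
{\em Proof.}
Let $W'$ be obtained by replacing each conditional probability $\pi$ of $W$ by
$(1-1/M)\pi+1/(JM)$, so that $W'\ge W/4$. Let $U$ be the uniform distribution on
$\calY^M$. For $B\in\calB$, put $B'=\{\by\in B:W'(\by)\ge J^{-M}\}$. Then
$U(B)\ge W'(B\setminus B')$ and $U(B)\ge J^{-M}$, so
\[
\max\{W'(B'),U(B)\}\ge2^{-\beta-3}.
\]
Lemma \ref{key} applies to the pair $(U,B)$, and also to $(W',B')$ if $B'$ is
non-empty. For each of $U$ and $W'$, select $\lfloor\log|\calB|\rfloor+1$ tables
as in the proof of Theorem \ref{direct}. Let the first control symbol name the
distribution, the table and $\theta$, and apply Lemma \ref{arith}. The number of
states is as claimed. Every $B$ is served with length at most
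$\Phi_\theta(\beta+3)+O(\log S)$ for every $\theta\in\Theta$, and (\ref{Phi})
completes the proof. \hfill$\Box$

\medskip
For example, $\calB$ may consist of the balls around all source vectors for a
class of arbitrary distortion functions. Then $W(B)$ is the probability that a
single random codeword meets the distortion constraint, and $-\log W(B)$ is the
main term of the code length in \cite{M22} and \cite{M23}. Suppose that $q$, $M$
and $1+\log|\calB|$ are all $S^{o(1)}$, and that $M/\log^2S\to\infty$. Then
$\kappa$ may be taken asymptotic to $\log S$, and the excess over $-\log W(B)$
is again at most $(1+o(1))/\log_JS$ bits per symbol. The block may thus be far
longer than the $\log_JS$ letters that the machine could store. Mixtures of
Markov distributions of a fixed order with Dirichlet priors meet the condition
on $q$, because their state consists of the transition counts and the last few
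letters. The Lempel--Ziv ensemble of \cite{M22} is not covered by this
statement, since its natural state is the entire dictionary.

\end{document}
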